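# Sharp Lower Bounds for an Active-Set Trust-Region Algorithm with Least-Squares Multipliers for Mini-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the convergence theory of the active-set trust-region algorithm of El-Sobky and Abotahoun can be improved. The algorithm takes its multipliers from a nonnegative least-squares problem and allows any step that gives a fraction $\varphi$ of the Cauchy decrease. We show that its convergence theorem fails for two strongly convex quadratics of one variable.

We then keep its multipliers and its subproblem, but allow any deterministic rule for testing steps and updating the radius and the penalty parameter. Consider problems without side constraints whose functions, first two derivatives and model Hessians are bounded. The best stationarity residual that such a rule can guarantee after $N$ trial steps has exact order $N^{-1/3}+\sqrt{1-\varphi}$. In particular, exact subproblem solutions need order $\varepsilon^{-3}$ steps in the worst case, although Cauchy steps need only $O(\varepsilon^{-2})$. For strongly convex functions with condition number $\kappa$ and exact Hessians, the residual can be driven from a small value to zero if $\varphi>(\kappa-1)/(\kappa+1)$. No rule guarantees this if $\varphi<(\kappa-1)/(\kappa+1)$.

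*Mathematics subject classification:* 90C30, 90C47, 90C60, 65K05.

## 1. Introduction

Mini-max models arise whenever a design is judged by the worst of several criteria. In this paper, we consider the problem

$$\min_{x\in\mathbb R^n}\ \Psi(x),\qquad \Psi(x)=\max_{1\le i\le m}f_i(x),\tag{1.1}$$

where the $f_i$ are twice continuously differentiable. One type of method treats $\Psi$ as a nonsmooth function. A second type replaces it by a differentiable function, see [2]. A third type adds a variable $z$ and solves

$$\min_{\tilde x}\ F(\tilde x)\quad\text{subject to}\quad G(\tilde x)\le0,\tag{1.2}$$

where $\tilde x=(x,z)$, $F(\tilde x)=z$ and $G_i(\tilde x)=f_i(x)-z$.

The algorithm of El-Sobky and Abotahoun [1] is of the third type. It also allows side constraints $h(x)\le0$. We omit them, since a lower bound without them applies to the larger class. Following [3], let $D$ be the diagonal matrix with $D_{ii}=1$ if $G_i\ge0$ and $D_{ii}=0$ otherwise. The algorithm takes trust-region steps for

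$$\Phi(\tilde x,\lambda;\rho)=\ell(\tilde x,\lambda)+\frac\rho2\|DG\|^2,\qquad \ell=F+\lambda^TG.$$

Its distinctive feature is that $\lambda$ is fitted to the gradients of all constraints, whatever their values. Theorem 3.1 of [1] asserts that, for bounded $\rho$, the residual

$$\chi=\|\nabla_{\tilde x}\ell\|+\|\nabla G\,DG\|$$

has lower limit zero. Each step is only required to give a fraction $\varphi\in(0,1]$ of the Cauchy decrease.

Existing theory suggests a stronger conclusion. Any $\varphi>0$ suffices for smooth unconstrained problems [4], with $O(\varepsilon^{-2})$ iterations to reach accuracy $\varepsilon$ [5]. For regular equality constrained problems, Cauchy-type conditions and bounded multiplier estimates give convergence [6]. The multipliers of [1] are rescaled weights of the multiobjective steepest descent direction [7], and that method also needs $O(\varepsilon^{-2})$ iterations [8]. So do trust-region methods whose model retains every linearized objective [9]. For a recent treatment of gradient aggregation, see [10].

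We prove that this expectation is wrong, and we find what replaces it.

1. Theorem 3.1 of [1] is false. For every choice of parameters, the algorithm fails from an open set of starting points on a problem with two strongly convex quadratics. The Hessians are exact, the steps are any admissible ones, and $\rho$ never changes (Theorem 4.1).
2. Under bounded data, the best deterministic repair that keeps the multipliers and the subproblem has worst-case residual $\Theta(N^{-1/3}+\sqrt{1-\varphi})$ after $N$ trial steps. The lower bound $N^{-1/3}$ holds for exact subproblem solutions, with $n=m=2$ (Theorem 3.1).
3. For strongly convex functions with condition number $\kappa$, exact Hessians and a small initial residual, the threshold for such a repair is $\varphi=(\kappa-1)/(\kappa+1)$ (Theorem 4.2).

The closest earlier results in spirit are the failure example of Wächter and Biegler [11] for interior methods and the examples of Cartis, Gould and Toint [12], which require essentially $\varepsilon^{-2}$ iterations. We know of no earlier lower bound for the method of [1]. Building the functions in response to the algorithm is the resisting-oracle idea of [13]. The number $(\kappa-1)/(\kappa+1)$ is the sine of the largest angle through which a positive definite matrix of condition number $\kappa$ turns a vector [14]. Our last example uses this extremal configuration.

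All norms are Euclidean or spectral, and the columns of $\nabla G$ are the gradients $\nabla G_i$. Section 2 outlines the algorithm and its variants. Section 3 proves the matching bounds. Section 4 treats strongly convex test problems, and Section 5 gives concluding remarks.

## 2. Algorithm Outline

This section recalls the method of [1] and specifies which parts of it may be changed.

### 2.1. Computing a step

At every point, including the starting point, the multiplier solves

$$\min_{\lambda\ge0}\ \|\nabla F+\nabla G\lambda\|^2.\tag{2.1}$$

If there are several solutions, we take the one of least norm. Put $r=\nabla F+\nabla G\lambda$. The trial step $s=(s_x,s_z)$ comes from the subproblem

$$\min_{\|s\|\le\delta}\ q(s)=\ell+r^Ts+\tfrac12s^THs+\tfrac\rho2\|D(G+\nabla G^Ts)\|^2,\tag{2.2}$$

where $H$ is the Hessian of the Lagrangian or a symmetric approximation to it.

Write $\Delta q(s)=q(0)-q(s)$. The Cauchy step $s^{cp}$ minimizes $q$ along $-\nabla q(0)$ within the trust region. A step with $\|s\|\le\delta$ is *admissible* if

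$$\Delta q(s)\ge\varphi\,\Delta q(s^{cp}).\tag{2.3}$$

An exact solution of (2.2) is admissible for every $\varphi$. At a strictly feasible point, that is, when $z>\Psi(x)$, we have $D=0$. There $\chi=\|r\|$, and (2.2) does not involve $\rho$.

### 2.2. Testing the step and updating the radius

Let $\lambda^+$ be the multiplier at $\tilde x+s$ and put $\Delta\lambda=\lambda^+-\lambda$. The actual and predicted reductions are

$$\begin{aligned}
Ared&=\Phi(\tilde x,\lambda;\rho)-\Phi(\tilde x+s,\lambda^+;\rho),\\
Pred&=\Delta q(s)-\Delta\lambda^T(G+\nabla G^Ts).
\end{aligned}$$

**Algorithm 2.1** (from [1]).

- *Step 0.* Choose $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$, $\sigma>0$ and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$. Set $\delta=\delta_0$ and $\rho=1$.
- *Step 1.* Compute an admissible step $s$.
- *Step 2.* If $Ared<\eta_1Pred$, set $\delta=\alpha_1\|s\|$ and return to Step 1.
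- *Step 3.* Double $\rho$ if
$$\tfrac12\Delta q(s)-\Delta\lambda^T(G+\nabla G^Ts)<\sigma\|\nabla G\,DG\|\min\{\|\nabla G\,DG\|,\delta\}.$$
- *Step 4.* Accept the step. The new radius is $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta\}\}$ if $Ared\ge\eta_2Pred$, and $\max\{\delta,\delta_{\min}\}$ otherwise. Return to Step 1.

In practice the run stops when $\chi$ or $\|s\|$ is small. As usual in convergence analysis, we switch these tests off.

### 2.3. Variants of the algorithm

**Definition 2.1.** A *variant* obtains its multipliers from (2.1) and is supplied with admissible steps for (2.2). It sees these steps, the matrices $H$, and the values, gradients and Hessians of all $f_i$ at the starting point and the trial points. Using any deterministic function of this history, it chooses $\delta\in(0,\delta_{\max}]$ and $\rho>0$, and it accepts or rejects each step. It may also increase $z$ at any time.

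This class contains Algorithm 2.1. It permits other merit functions, filters, nonmonotone tests and arbitrary penalty updates. The following variant will turn out to be optimal in order.

**Algorithm 2.2.**

- *Step 0.* Set $\delta=\delta_0\in(0,\delta_{\max}]$ and $\rho=1$.
- *Step 1.* Replace $z$ by $\max\{z,\Psi(x)+1\}$ and compute an admissible step $s$.
- *Step 2.* If $\Psi(x)-\Psi(x+s_x)\ge\frac12\delta\|r\|$, accept the step and replace $\delta$ by $\min\{2\delta,\delta_{\max}\}$. Otherwise halve $\delta$. Return to Step 1.

## 3. Global Convergence Analysis

In this section we use the following assumptions, where $C\ge1$.

**Assumptions:**

- $A_1$. The $f_i$ are twice continuously differentiable, and $|f_i|$, $\|\nabla f_i\|$ and $\|\nabla^2f_i\|$ are at most $C$ on $\mathbb R^n$.
- $A_2$. Every matrix $H$ satisfies $\|H\|\le C$.

By the first lemma, the multipliers are bounded. Hence $A_1$ and $A_2$ imply all four assumptions of [1].

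**Lemma 3.1.** Let $g=g(x)$ be the point of least norm in the convex hull of the $\nabla f_i(x)$, and put $\bar\lambda=1/(1+\|g\|^2)$. The solutions of (2.1) are the vectors $\bar\lambda\theta$ with $\theta\ge0$, $\sum\theta_i=1$ and $\sum\theta_i\nabla f_i=g$. Moreover,

$$r=\bar\lambda\,(g,\|g\|^2),\qquad \|r\|=\frac{\|g\|}{\sqrt{1+\|g\|^2}},\qquad \nabla f_i^Tr_x\ge\|r\|^2\quad\text{for all } i.\tag{3.1}$$

*Proof.* Write $\lambda=\tau\theta$ with $\tau\ge0$ and $\theta$ in the unit simplex. The objective of (2.1) becomes $\tau^2\|\sum\theta_i\nabla f_i\|^2+(1-\tau)^2$. Minimizing over $\theta$ and then over $\tau$ gives the multipliers and the two identities. The inequality follows from the projection inequality $\nabla f_i^Tg\ge\|g\|^2$. $\square$

Thus, at a feasible point, $\chi=0$ means only that some convex combination of the gradients vanishes. This is weaker than the KKT conditions. For $f_{1,2}=(x\pm1)^2$, it holds at every feasible point with $|x|\le1$. Since (2.1) minimizes over all nonnegative multipliers, our lower bounds on $\|r\|$ also bound the KKT residual from below.

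The next lemma shows that steps of length comparable to $\|r\|^2$ decrease $\Psi$.

**Lemma 3.2.** Assume $A_1$ and $A_2$. Suppose that, at a strictly feasible point,

$$\|r\|\ge12C\sqrt{1-\varphi},\qquad 0<\delta\le\frac{\|r\|^2}{20C^2}.$$

Then every admissible step satisfies $\Psi(x+s_x)\le\Psi(x)-\frac12\delta\|r\|$.

*Proof.* Since $\|r\|<1$, we have $C\delta\le\|r\|/2$. Therefore $s^{cp}=-\delta r/\|r\|$ and $\Delta q(s^{cp})\le\frac54\delta\|r\|$.

Put $e=s-s^{cp}$. Expanding $\|s\|^2\le\delta^2$ gives $r^Te\ge\|r\|\|e\|^2/(2\delta)$. Hence

$$q(s)-q(s^{cp})=r^Te+(s^{cp})^THe+\tfrac12e^THe\ge\frac{\|r\|}{4\delta}\|e\|^2-C\delta\|e\|.$$

By (2.3), the left side is at most $\frac54(1-\varphi)\delta\|r\|$. Solving the resulting quadratic inequality gives

$$\|e\|\le\frac{4C\delta^2}{\|r\|}+3\delta\sqrt{1-\varphi}.$$

By (3.1) and Taylor's theorem, for every $i$,

$$\begin{aligned}
f_i(x+s_x)-f_i(x)&\le-\delta\|r\|+C\|e\|+\tfrac12C\delta^2\\
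&\le\left(-1+\tfrac15+\tfrac14+\tfrac1{40}\right)\delta\|r\|.
\end{aligned}\tag{3.2}$$

The last factor is less than $-\frac12$. $\square$

The following lemma is the main construction. Two functions take turns in carrying the multiplier. A step that drifts sideways increases the function that currently has no weight, and this cancels that function's earlier decrease. We write $x=(t,y)\in\mathbb R^2$.

**Lemma 3.3.** There are absolute constants $\beta\ge5$ and $C_0\ge5$ with the following property. Let $0<\varepsilon\le1/100$ and $N\ge1$, and let $M'$ be a symmetric $2\times2$ matrix with $\|M'\|\le5$. Suppose that a step $s(\delta)=(s_t,s_y,s_z)$ is prescribed for every radius, with

$$0<s_t\le\varepsilon,\qquad 0\le s_y\le s_t,\qquad s_y\ge\beta\varepsilon s_t-\beta^2/N.\tag{3.3}$$

Let a variant start at $x=0$ and receive $s(\delta)$ whenever it chooses $\delta$. Then there are $f_1,f_2$ satisfying $A_1$ with $C=C_0$ such that, at $x=0$ and at the first $N$ trial points,

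$$g=(-\varepsilon,0),\qquad\Psi<1,\qquad\sum\theta_i\nabla^2f_i=M'.\tag{3.4}$$

Here $\theta$ is any weight vector from Lemma 3.1.

*Proof.* We first take $M'=0$.

*i) Definition of the functions.* Fix smooth nonnegative functions $a$ and $c$ with compact support in $(0,\frac12)$ such that

- $c\le1$, and $c=1$ on $[\frac18,\frac38]$;
- $a\ge1+3|c'|$ on the support of $c$.

Put $A=1+\int a$ and $\beta=5A$. Fix also a smooth compactly supported function $\psi$ with $\psi(v)=v$ for $|v|\le3$.

Let $T$ be the $t$-coordinate of the iterate after $N$ trials. Let $P$ be the piecewise linear function whose graph joins the origin and the successive accepted points. Extend it by constants to $t<0$ and $t>T$. By (3.3), its slopes lie in $[0,1]$. Define the delayed averages

$$Y(t)=\frac1\varepsilon\int_{t-3\varepsilon}^{t-2\varepsilon}P(\tau)\,d\tau,\qquad Z(t)=\int_{t-1}^{t}Y(\tau)\,d\tau.$$

Then $Y\in C^1$ and $Z\in C^2$, with

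$$0\le Y'\le1,\qquad0\le Z'\le1,\qquad|Z''|\le1,\qquad0\le Y-Z\le1.\tag{3.5}$$

Let $w:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,T+1]$ and zero outside $[-2,T+2]$, with $|w'|\le2$. For $i=1,2$, let $j$ run over the nonnegative integers of the same parity as $i$, and set

$$a_i(t)=\sum_ja(t-j/2),\qquad c_i(t)=\sum_j\xi_j\,c(t-j/2),$$

$$u_i(0)=0,\qquad u_i'=-\varepsilon w(1+a_i)+c_iY'.$$

The switches are defined recursively: $\xi_j=1$ if $u_i(j/2)\le0$, and $\xi_j=0$ otherwise. Finally, put

$$f_i(t,y)=u_i(t)+c_i(t)\bigl[\psi(y-Z(t))+Z(t)-Y(t)\bigr].\tag{3.6}$$

*ii) The definition is not circular.* Suppose that the current iterate has first coordinate $t_0$. Then $P$ is known on $(-\infty,t_0]$. Fix the left part of $w$ in advance, and note that $w=1$ on $[-1,t_0+1]$ whatever happens later. Therefore (3.6) is already determined for $t<t_0+2\varepsilon$.

The next trial point has $t\le t_0+\varepsilon$. So we can answer each query before the variant decides on it, and later decisions never alter the answer. Since the variant is deterministic, it repeats the same run on the final functions.

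*iii) Derivatives at the visited points.* A trial point $(t,y)$ is reached from the graph of $P$ along a segment with slope in $[0,1]$. Hence

$$0\le y-Y(t)\le3\varepsilon.$$

The same holds at the origin. By (3.5), $|y-Z|<3$ near these points. There $f_i=u_i+c_i(y-Y)$, and

$$\nabla f_i=\bigl(-\varepsilon(1+a_i)+c_i'(y-Y),\ c_i\bigr).$$

By the choice of $a$, the first component is at most $-\varepsilon$, with equality only if $a_i(t)=0$. If $a_i(t)=0$, then $c_i$ vanishes near $t$, and $a_i'(t)=0$ because $a_i\ge0$. In that case $\nabla f_i=(-\varepsilon,0)$ and $\nabla^2f_i=0$.

At every $t$, at least one of $a_1,a_2$ vanishes. Thus $g=(-\varepsilon,0)$, and only functions with $a_i(t)=0$ can have positive weight. This proves the first and third statements in (3.4).

*iv) Bounds on the values.* The function $u_i$ can increase only on an interval $[j/2,(j+1)/2]$ with $\xi_j=1$. It enters such an interval with a nonpositive value and gains at most $\frac12$. Also $0\le u_i\le2\varepsilon$ for $t\le0$. Thus $u_i\le\frac12$ everywhere, and $\Psi\le\frac12+3\varepsilon<1$ at the visited points.

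For the lower bound, consider a period $[j/2,j/2+1]\subset[0,T]$, where $j$ has the parity of $i$. Over this period, the term $-\varepsilon(1+a_i)$ contributes $-\varepsilon A$. We consider two cases.

If $\xi_j=0$, then $u_i(j/2)>0$, and so $u_i(j/2+1)\ge-\varepsilon A$.

If $\xi_j=1$, let $n_j$ be the number of accepted steps whose $t$-intervals lie in

$$J=\left[\tfrac j2+\tfrac18,\ \tfrac j2+\tfrac38-3\varepsilon\right].$$

These intervals have total length at least $|J|-2\varepsilon\ge\frac15$. By (3.3) and the monotonicity of $P$,

$$\begin{aligned}
\int_{j/2}^{j/2+1}c_iY'\,dt&\ge Y(\tfrac j2+\tfrac38)-Y(\tfrac j2+\tfrac18)\\
&\ge P(\max J)-P(\min J)\ \ge\ \frac{\beta\varepsilon}5-\frac{n_j\beta^2}N.
\end{aligned}$$

Since $\beta=5A$, we obtain $u_i(j/2+1)\ge u_i(j/2)-n_j\beta^2/N$.

The first period of $u_i$ begins with a value of at least $-\varepsilon/2$, and $\sum_jn_j\le N$. By induction, $u_i\ge-\varepsilon A-\beta^2$ at the ends of all complete periods. Within a period, $u_i$ loses at most $\varepsilon A$. From the start of the first incomplete period onward it loses at most $3\varepsilon A$, because $w$ vanishes beyond $T+2$. Therefore

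$$-\beta^2-4\varepsilon A\le u_i\le\tfrac12.$$

By (3.5) and (3.6), $|f_i|$ is bounded by an absolute constant.

*v) Bounds on the derivatives.* Write $f_i=v_i+c_i\psi(y-Z)$, where $v_i=u_i+c_i(Z-Y)$. The terms containing $Y'$ cancel in

$$v_i'=-\varepsilon w(1+a_i)+c_i'(Z-Y)+c_iZ'.$$

By (3.5), $v_i\in C^2$, and $v_i'$ and $v_i''$ have absolute bounds. The same holds for $c_i\psi(y-Z)$ and its first two derivatives. This proves $A_1$.

*vi) General $M'$.* During the run, report the values and gradients above, but add $M'$ to both reported Hessians. After the run, for each distinct visited point $\hat x$, add to both functions the term

$$\tfrac12(x-\hat x)^TM'(x-\hat x)\,\zeta\bigl((x-\hat x)/\eta\bigr).$$

Here $\zeta$ is a fixed smooth function, supported in the unit ball and equal to one near zero. The number $\eta\le1$ is chosen so that the supports are disjoint. These terms realize the reported data, and their derivatives up to order two are bounded independently of $\eta$. $\square$

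It remains to check that the steps of the algorithm can satisfy (3.3). Put

$$M=\begin{pmatrix}4&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix},\qquad M_2=\begin{pmatrix}4&-1\\-1&1\end{pmatrix}.$$

Both matrices are positive definite and have norm less than $5$.

**Lemma 3.4.** Let $0<\varepsilon\le1/100$, and consider a strictly feasible point with $g=(-\varepsilon,0)$. The following statements hold for every radius $\delta$.

1. If $N\varepsilon^3\le1$ and $H=M$, the solution of (2.2) satisfies (3.3) and $s_z\ge-2\varepsilon^3$.
2. If $N\varepsilon^3\le1$ and $H=\operatorname{diag}(\bar\lambda M_2,0)$, the solution of (2.2) satisfies (3.3).
3. If $2\beta^2\varepsilon^2\le1-\varphi$ and $H=I$, there is an admissible step with $s_z=0$ that satisfies (3.3) for all $N$.

*Proof.* By Lemma 3.1, $r=\bar\lambda(-\varepsilon,0,\varepsilon^2)$ with $\bar\lambda=1/(1+\varepsilon^2)$. A solution of (2.2) satisfies $(H+\mu I)s=-r$ for some $\mu\ge0$.

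1\) Put $\nu=1+\mu$. The three equations give

$$s_y=\frac{s_t}\nu,\qquad s_z=\frac{s_t-\bar\lambda\varepsilon^2}\nu,\qquad s_t=\frac{\bar\lambda\varepsilon(1-\varepsilon/\nu)}{\nu+3-2/\nu}.$$

Hence $\varepsilon/(8\nu)\le s_t\le\varepsilon/\nu$. It follows that

$$s_t\ge s_y\ge\frac{s_t^2}\varepsilon\ge\beta\varepsilon s_t-\frac{\beta^2\varepsilon^3}4,\tag{3.7}$$

which proves (3.3). Also

$$s_z\ge\frac{\varepsilon}{8\nu^2}-\frac{\varepsilon^2}\nu\ge-2\varepsilon^3.$$

2\) Put $\nu=1+\mu/\bar\lambda$. Then $s_y=s_t/\nu$ and $s_t=\varepsilon/(\nu+3-1/\nu)\le\varepsilon/\nu$. So (3.7) holds again.

3\) The Cauchy step has length $l=\min\{\delta,\|r\|\}\le\varepsilon$, and $\Delta q(s^{cp})\ge l\|r\|/2$. Take

$$s=\frac{l\,(1,\beta\varepsilon,0)}{\sqrt{1+\beta^2\varepsilon^2}}.$$

This step satisfies (3.3), because $\beta\varepsilon\le1$. The cosine of its angle with $-r$ is

$$\bigl[(1+\varepsilon^2)(1+\beta^2\varepsilon^2)\bigr]^{-1/2}\ge1-\beta^2\varepsilon^2.$$

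Since $s$ and $s^{cp}$ have the same length,

$$\Delta q(s)\ge\Delta q(s^{cp})-\beta^2\varepsilon^2l\|r\|\ge(1-2\beta^2\varepsilon^2)\Delta q(s^{cp}).\qquad\square$$

**Theorem 3.1.** Let $N\ge1$ and $\varphi\in(0,1]$.

1. There is an absolute constant $c_0>0$ with the following property. For every variant, there are a problem with $n=m=2$, a constant positive definite matrix $H$ and admissible steps such that $A_1$ and $A_2$ hold with $C=C_0$, and
$$\chi\ge c_0\left(N^{-1/3}+\sqrt{1-\varphi}\right)$$
at the starting point $(0,0,4)$ and at the first $N$ trial points.
2. The bound $\chi\ge c_0N^{-1/3}$ can be obtained in this setting with every subproblem solved exactly. It can also be obtained with exact solutions and exact Hessians of the Lagrangian, if the starting point is $(0,0,2+N\delta_{\max})$.
3. Under $A_1$ and $A_2$, for any $n$, $m$, starting point and admissible steps, Algorithm 2.2 reaches within $N$ trials an iterate with
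$$\chi\le C_1\left(N^{-1/3}+\sqrt{1-\varphi}\right).$$
The constant $C_1$ depends only on $C$ and $\delta_0$.

*Proof.* We begin with part 2. Put $\varepsilon=N^{-1/3}/100$. Apply Lemma 3.3 with $M'=0$ and the steps of Lemma 3.4(1). At each visited point,

$$z\ge4-2N\varepsilon^3>1>\Psi.$$

Thus $D=0$ throughout, and the prescribed steps are indeed the solutions of (2.2) for $H=M$. By (3.1), $\chi=\varepsilon/\sqrt{1+\varepsilon^2}\ge\varepsilon/2$.

For exact Hessians, use $M'=M_2$ and the steps of Lemma 3.4(2). By (3.4), the Hessian of the Lagrangian is $\operatorname{diag}(\bar\lambda M_2,0)$. Each step lowers $z$ by at most $\delta_{\max}$, so again $z\ge2>\Psi$.

For part 1 with $\varphi<1$, put $\varepsilon=\sqrt{1-\varphi}/(20\beta)$ and use the steps of Lemma 3.4(3). Now $z\ge4$ throughout, and $\chi\ge\varepsilon/2$. Taking the worse of this example and the first one proves part 1. For $\varphi=1$, the first example suffices.

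For part 3, all iterates are strictly feasible after Step 1, so $\chi=\|r\|<1$. Let $\varepsilon\in(0,1)$ satisfy $\varepsilon\ge12C\sqrt{1-\varphi}$. Suppose that the first $N$ trials all start from iterates with $\|r\|>\varepsilon$.

By Lemma 3.2, every trial with $\delta\le\varepsilon^2/(20C^2)$ is accepted. So the radius never falls below $c_1\varepsilon^2$, where $c_1=\min\{\delta_0,1/(40C^2)\}$. Each accepted step reduces $\Psi$ by at least $c_1\varepsilon^3/2$. Since $|\Psi|\le C$, there are at most $4C/(c_1\varepsilon^3)$ such steps. The number of rejections exceeds the number of acceptances by at most $\log_2(\delta_0/(c_1\varepsilon^2))$.

Hence $N\le C_2\varepsilon^{-3}$, where $C_2$ depends only on $C$ and $\delta_0$. Now take

$$\varepsilon=\max\left\{12C\sqrt{1-\varphi},\ (2C_2/N)^{1/3}\right\}.$$

If $\varepsilon<1$, the supposition gives a contradiction. If $\varepsilon\ge1$, then $\chi\le\varepsilon$ holds trivially. $\square$

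**Remark 3.1.** Suppose that the subproblem solver returns $s^{cp}$ whenever $\|s^{cp}\|=\delta$, as the classical dogleg does. Then $e=0$ in (3.2) for $\delta\le\|r\|/C$, and all such steps pass the test of Algorithm 2.2. The count above becomes $O(\varepsilon^{-2})$. With the multipliers (2.1), solving the subproblem exactly therefore costs a full power of $\varepsilon$ in the worst case.

## 4. Strongly Convex Test Problems

In this section, we analyze two explicit quadratic problems. They are fixed before the run begins, and $H$ is always the exact Hessian of the Lagrangian. In both examples $x$ stays in a bounded set, on which the assumptions of [1] hold.

### 4.1. Failure of Algorithm 2.1

**Theorem 4.1.** Fix $\varphi\in(0,1]$ and the parameters of Algorithm 2.1. There are two strongly convex quadratics of one variable and a nonempty open set of starting points such that, for all admissible steps:

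1. infinitely many steps are accepted, each with $Ared\ge\eta_2Pred>0$;
2. the penalty parameter remains equal to one;
3. the iterates converge to a strictly feasible point, and $\chi\ge\varphi/16$ at every iterate.

*Proof.* Put $a=\varphi/8$ and $R=4\delta_{\max}/(\varphi(1-\eta_2))$. Let

$$f_1(x)=ax+\frac{ax^2}{2R}-K,\qquad f_2(x)=ax+\frac{ax^2}R,$$

where $K>0$ is chosen below. Then $\Psi=f_2$. Start with $0<x_0<\delta_{\max}$ and $\bar z<z_0<\bar z+1$, where

$$\bar z=\max_{|x|\le\delta_{\max}}f_2(x)+5\delta_{\max}/\varphi.$$

Consider a strictly feasible iterate with $0<x\le x_0$. Here $g=f_1'(x)\in[a,2a]$ and $\lambda=(\bar\lambda,0)$. Thus $\bar\lambda\ge16/17$ and $\|r\|\ge a/2$. The matrix $H=\operatorname{diag}(\bar\lambda a/R,0)$ is positive semidefinite, and $\|H\|\delta\le\|r\|$. Hence

$$-r^Ts\ge\Delta q(s)\ge\tfrac12\varphi\delta\|r\|.\tag{4.1}$$

Since $r$ is a positive multiple of $(1,g)$ and $g\le\varphi/4$, we obtain

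$$-s_x\ge\varphi\delta/4,\qquad|s_z|\le4|s_x|/\varphi.\tag{4.2}$$

As long as the accepted points have $x>0$, the total variation of $z$ is therefore at most $4x_0/\varphi$. All trial points are then strictly feasible and lie in a bounded set that does not depend on $K$. We consider two cases.

*i) $x+s_x\le0$.* If $x+s_x<0$, then $0<f_2'<f_1'$ at the trial point, so $\lambda_1^+=0$. If $x+s_x=0$, the least-norm multiplier has equal components. In both situations $\lambda_1-\lambda_1^+\ge\frac{16}{17}-\frac12$.

Both $Ared$ and $Pred$ equal $-(\lambda_1-\lambda_1^+)K$ plus terms that are bounded uniformly in the step and in $K$. Since $\eta_1<1$, one sufficiently large $K$ gives $Ared<\eta_1Pred$ for all such steps. They are all rejected.

*ii) $x+s_x>0$.* Now $\Delta\lambda=(d,0)$ with $0<d<1$, because $g$ decreases. By convexity,

$$G_1+\nabla G_1^Ts\le G_1(\tilde x+s)<0.$$

So $-\Delta\lambda^T(G+\nabla G^Ts)>0$. In particular $\rho$ is not doubled, since the right side of the test in Step 3 is zero. By (4.1), $Pred\ge\varphi a\delta/4$. Since the functions are quadratic,

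$$Pred-Ared=\frac{d\,a\,s_x^2}{2R}\le\frac{2\delta}{\varphi R}\,Pred\le(1-\eta_2)Pred.$$

The step is accepted.

By induction, every iterate has $x>0$. Repeated rejection eventually gives $\delta<x$, so infinitely many steps are accepted. A rejected step has $\|s\|\ge x$. Thus the radius of an accepted step is at least $\min\{\delta_{\min},\alpha_1x\}$, and (4.2) shows that $x\to0$.

The bound on its variation shows that $z$ converges to a value greater than $\Psi(0)$. Finally, $\chi=\|r\|\ge a/2=\varphi/16$ at every iterate. $\square$

No constraint is active at the limit, and $\nabla F\ne0$. So the limit is none of the stationary points defined in [1], and Theorem 3.1 of [1] fails even with a constant penalty parameter.

The gap in that proof is in the use of [1, (3.15)]. Boundedness of $\rho$ yields this inequality only for accepted steps. Lemmas 3.12 and 3.13 of [1] need it for rejected steps as well.

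### 4.2. The threshold for the fraction of Cauchy decrease

For $\kappa>1$, put $\omega=(\kappa-1)/(\kappa+1)$.

**Theorem 4.2.**

1. Let $0<\varphi<\omega$, and let $\delta_{\max}>0$ and $\varepsilon_0>0$ be given. There are two quadratics on $\mathbb R^3$ with a common positive definite Hessian of condition number $\kappa$, and a nonempty bounded open set $U$, such that
$$0<\inf_U\|g\|\le\sup_U\|g\|\le\varepsilon_0.$$
For all $x\in U$, $z>\sup_U\Psi$ and $0<\delta\le\delta_{\max}$, there is an admissible step $(s_x,0)$ with $x+s_x\in U$. Consequently, every variant has runs along which $\chi$ stays bounded away from zero.
2. Let $d=\varphi-\omega>0$. Suppose that $(L/\kappa)I\preceq\nabla^2f_i\preceq LI$ everywhere and that $\|g(x_0)\|\le d/4$. Consider the variant that keeps $z>\Psi(x)$, uses $\delta=\min\{\delta_{\max},d\|r\|/(4L)\}$ while $r\ne0$, and accepts every step. Then $\chi\to0$. After finitely many steps, each step multiplies $\|g\|^2$ by at most $1-d^2/20$.

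*Proof.* 1) Put $\bar\omega=\sqrt{1-\omega^2}$ and

$$Q=\begin{pmatrix}1+\omega^2&\omega\bar\omega&0\\ \omega\bar\omega&\bar\omega^2&0\\0&0&\bar\omega^2\end{pmatrix},\qquad f_{1,2}(x)=\tfrac12x^TQx\pm bx_1.$$

The eigenvalues of $Q$ are $1-\omega$, $1-\omega^2$ and $1+\omega$, so its condition number is $\kappa$. Wherever $|(Qx)_1|\le b$, we have $g=(0,V(x))$, where

$$V(x)=(\omega\bar\omega x_1+\bar\omega^2x_2,\ \bar\omega^2x_3).$$

The pair $(x_1,V)$ is a linear coordinate system on $\mathbb R^3$.

Choose $\tau\in(\varphi,\omega)$ and put

$$\bar\tau=\sqrt{1-\tau^2},\qquad\nu=\bar\omega(\omega\bar\tau-\bar\omega\tau)>0,\qquad E=e^{\pi\tau/\bar\tau},\qquad X=\frac{\bar\tau(E-1)}{2\nu}.$$

We construct a closed curve whose direction always makes an angle of cosine $\tau$ with $-(0,V)$.

- Start at $(x_1,V)=(-X,(1,0))$ and move in the unit direction $(\bar\tau,-\tau,0)$. The cosine is $\tau$, and $V_1$ increases at rate $\nu$. After length $(E-1)/\nu$ we reach $(X,(E,0))$.
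- Keep $x_1=X$ and follow the spiral $V=Ee^{-\vartheta\tau/\bar\tau}(\cos\vartheta,\sin\vartheta)$ for $0\le\vartheta\le\pi$. Here $dV=\bar\omega^2(dx_2,dx_3)$, so the cosine is again $\tau$. We arrive at $(X,(-1,0))$, the negative of the starting point.
- Append the images of these two arcs under $x\mapsto-x$. This closes the curve.

Since $V$ is linear, shrinking the curve about the origin preserves the angles. Shrink it until $\|V\|<\varepsilon_0$ and $\tau/\sqrt{1+\|V\|^2}>\varphi$ on it. Choose $b$ so large that $g=(0,V)$ in a neighborhood of the curve. Let $\gamma$ be its periodic parametrization by arc length.

By (3.1), the cosine between $(\gamma',0)$ and $-r$ is $\tau/\sqrt{1+\|g\|^2}$. Also, $r$ is continuous and nonzero near the compact curve. Hence there are $\varphi'>\varphi$ and $\eta>0$ such that

$$-r(x)^T(\gamma'(l'),0)\ge\varphi'\|r(x)\|$$

whenever $\|x-\gamma(l')\|\le2\eta$ and $\gamma'(l')$ exists.

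Let $U$ be the open $\eta$-neighborhood of the curve. Decrease $\eta$ so that the stated bounds on $\|g\|$ hold and $\eta\le(\varphi'-\varphi)\inf_U\|r\|$. Given $x=\gamma(l)+v$ with $\|v\|<\eta$, and given $\delta\le\eta$, take

$$s=(\gamma(l+\delta)-\gamma(l),\ 0).$$

Then $\|s\|\le\delta$ and $x+s_x\in U$. Since $0\preceq H\preceq2I$, integration along the arc gives

$$\Delta q(s)\ge\varphi'\delta\|r\|-\delta^2\ge\varphi\delta\|r\|\ge\varphi\,\Delta q(s^{cp}).$$

Finally, put $R=\delta_{\max}/\eta$, and replace $f_i(x)$ by $Rf_i(x/R)$ and $U$ by $RU$. This preserves the condition number and the gradients at corresponding points. It multiplies steps, radii and model decreases by $R$. The conclusion therefore holds for every $\delta\le\delta_{\max}$.

2\) Suppose that $0<\|g\|\le d/4$ at the current point. Since $0\preceq H\preceq LI$,

$$-r^Ts\ge\Delta q(s)\ge\varphi\left(\delta\|r\|-\tfrac12L\delta^2\right)\ge(\varphi-d/8)\,\delta\|r\|.$$

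Using (3.1) and $|s_z|\le\delta$, we obtain

$$-\frac{g^Ts_x}{\|g\|}\ge(\varphi-d/8-\|g\|)\,\delta\ge(\omega+d/2)\,\delta.$$

With the current weights $\theta$, we have $\sum\theta_i\nabla f_i(x+s_x)=g+Ws_x$, where $W$ is an average of Hessians. Put $\bar L=(L+L/\kappa)/2$. Then $\|W-\bar LI\|\le\omega\bar L$, and so

$$g^TWs_x\le-\tfrac12\bar Ld\delta\|g\|\le-\tfrac14Ld\delta\|g\|.$$

The new least-norm gradient $g^+$ is no longer than $g+Ws_x$. Since $L\delta\le d\|g\|/4$,

$$\|g^+\|^2\le\|g\|^2-\tfrac12Ld\delta\|g\|+L^2\delta^2\le\|g\|^2-\tfrac14Ld\delta\|g\|.$$

Thus the condition $\|g\|\le d/4$ is preserved. A step with $\delta=\delta_{\max}$ reduces $\|g\|^2$ by at least $L^2\delta_{\max}^2$, so there are finitely many such steps. For every other step, $\|r\|\ge\frac45\|g\|$ gives the factor $1-d^2/20$. $\square$

The condition on $g(x_0)$ in part 2 can be met by multiplying all the $f_i$ by a small constant. This changes neither $\kappa$ nor the solution of (1.1). Part 1 shows that below the threshold, no smallness condition on the initial residual is sufficient.

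## 5. Concluding Remarks

In this paper, we have shown that the convergence theorem of [1] fails, and we have determined what can be recovered while keeping its multipliers and its subproblem. Under $A_1$ and $A_2$ with $C\ge C_0$, the best deterministic variant has worst-case residual $\Theta(N^{-1/3}+\sqrt{1-\varphi})$. Strong convexity removes the error floor above the threshold $\varphi=(\kappa-1)/(\kappa+1)$, but not below it.

These statements have definite limits. The positive results concern problems without side constraints and the residual $\chi$, which does not measure complementarity. The $N^{-1/3}$ lower bound does not apply to the dogleg steps of Remark 3.1, although Theorem 4.1 does. Its exact-Hessian form uses a large initial value of $z$.

For future work, it remains to decide whether randomized radii or Lipschitz continuous exact Hessians allow a better exponent than $1/3$. The boundary case $\varphi=(\kappa-1)/(\kappa+1)$ is also left open.
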